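# A Universal Language for Learning to Act from Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a class of action strategies that is learnable in polynomial time in every stochastic, partially observable world, and into which every efficient strategy can be rewritten at a cost of $\epsilon$ in its probability of success. The strategy may use any internal state, recursion or hierarchy, and the learner sees only ordinary runs. The class remains learnable when each recorded action is wrong with an adversarially chosen probability, bounded by any constant below $1/2$. If instead an adversary replaces an $\eta$ fraction of the runs, each of at most $N$ steps, the learner loses $O(N\eta/\epsilon)$, however large the strategy is. Assuming one-way functions, this is optimal for classes of such expressive power. For one step and two actions the leading constant is optimal as well. The main tool is a binary code of exponential length that can be list decoded efficiently from any sufficiently large polynomial set of coordinates, even when nearly half of them are wrong.

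**Keywords:** learning to act, stochastic domains, rule based systems, adversarial noise, list decoding

## 1. Introduction

We study how expressive a learnable class of action strategies can be. In the model of Khardon (1999), a learner watches runs of a teacher in an unknown stochastic world and must then perform about as well as the teacher. Khardon proposed that agents adopt a common language for their strategies, chosen to be learnable, so that whatever one agent discovers can be passed to the others by demonstration. He showed that certain rule-based languages qualify. Their conditions and internal state have constant size, and subroutine calls that persist over several steps must be annotated. He left open the treatment of richer representations, noisy examples and randomized strategies.

Cryptography appears to put a low ceiling on this program. A class containing all efficient strategies contains pseudorandom functions, and is therefore not learnable (Valiant, 1984; Goldreich, Goldwasser, & Micali, 1986). The universal learnable classes in the literature avoid this obstacle by having the teacher display its intermediate computation (Rivest & Sloan, 1994; Malach, 2024; Joshi et al., 2025).

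A common language need not contain every strategy, however. It is enough that it contain one that is almost as good. We show that this relaxation removes the ceiling, and that it does so even when the examples are heavily corrupted. Write $Q(t)$ for the success probability of a strategy $t$ in runs of at most $N$ steps.

**Main Theorem.** *Fix a small constant $\gamma>0$, let $\epsilon/N\le\gamma/16$, and suppose there are two actions. There is a class $S$ of efficient deterministic strategies with the following properties.*

1. *Every program $p$ of a given length and running time can be rewritten in polynomial time as a random $t\in S$ such that $\mathbb E\,Q(t)\ge Q(p)-\epsilon$ in every world.*
2. *For every $t\in S$ and every world, if an adversary replaces an $\eta$ fraction of the example runs, a polynomial time learner finds $s$ with*
$$Q(s)\ge Q(t)-(1+17\gamma)\,N\eta/\epsilon-\alpha .$$
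3. *If instead each recorded action is wrong with an adversarially chosen probability of at most $1/2-3\gamma$, a polynomial time learner finds $s$ with $Q(s)\ge Q(t)-\alpha$.*

*Here $\epsilon$ and $\alpha$ may be any inverse polynomials. With more actions the same holds with the term in $\eta$ doubled.*

If one-way functions exist, no class with property 1 can bring the loss in property 2 down to $(1/2-4\epsilon)N\eta/\epsilon$. For $N=1$ our learner attains $(1/2+9\gamma)\eta/\epsilon$. We also treat randomized programs, and determine the number of noise-free runs that a universal class requires.

The rewritten teacher departs from its program in a small set of *marked* situations. It is not enough to spell out the program in those situations, since learning must succeed in every world, including one in which no marked situation ever occurs. We therefore make the marked set itself an encoding of the program. If marked situations are missing from the sample, their absence identifies the program. If they are present, the actions taken in them identify it.

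Noise creates two difficulties. A single forged example can conceal many absences at once, which we prevent by thinning the sample. The world may also concentrate on a tiny part of the marked set, with nearly half the recorded actions there being wrong. For this case we construct a code that can be decoded from every sufficiently large set of its coordinates.

To summarize, one learnable language approximates all efficient behavior, and its tolerance to noise does not deteriorate with the complexity of that behavior. As in Khardon's proposal, the teacher has to adopt the language.

The next section presents the model, and Section 3 treats the noise-free case. Sections 4 and 5 define the main language and show how to learn it. Section 6 proves the lower bounds. The remaining sections discuss limitations, related work and open questions.

## 2. The model

Suppose that a robot in a depot has an excellent but very complicated controller, and that a second robot must acquire it from the first one's logbook. Neither robot chooses the jobs. They are chosen by a manager who knows the controller, and who may also falsify part of the log. The first robot is willing to fail slightly more often. We ask whether it can adjust its controller once, in advance, so that the second robot learns to do the jobs whatever the manager chooses.

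### 2.1. Acting

We follow Khardon (1999). An agent receives a goal $g$, reads measurements in $\{0,1,*\}^n$, and chooses among $K\ge2$ actions, two of which are named $+1$ and $-1$. A *world* is a partially observable Markov decision process together with a distribution over initial states and goals. Nothing is assumed about its size or structure. A run ends when the goal holds or after $N$ actions. The *quality* $Q(t)$ is the probability that a run of $t$ reaches the goal.

A *history* $h=(g,x^0,\dots,x^j)$, $j<N$, is what the agent has seen when it chooses an action. We encode histories as strings of $d=O(nN)$ bits. Internal state is a function of the history, so a deterministic strategy is simply a map from histories to actions.

*Definition 2.1 (program).* A *program* is a string $p\in\{0,1\}^\ell$. Its action $p(h)$ is obtained by running a fixed universal machine on $(p,h)$ for $T$ steps, with action $-1$ if no answer is produced.

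Every rule-based or hierarchical strategy of Khardon (1999) is a program with polynomial $\ell$ and $T$. So is every circuit of polynomial size.

*Definition 2.2 (universal class).* A class $S$ is *$\epsilon$-universal* if for every program $p$ and every world there is $t\in S$ with $Q(t)\ge Q(p)-\epsilon$.

Let $\mathrm{err}_t(s)$ be the probability that a run of $t$ contains a history on which $s$ and $t$ differ. If $s$ and $t$ are run with the same randomness in the world, their runs coincide until such a history occurs. Hence, as in Khardon's Theorem 3.1,
$$Q(s)\ge Q(t)-\mathrm{err}_t(s).\tag{1}$$

**Lemma 2.3.** *If $t$ is drawn at random and $\Pr[t(h)\ne p(h)]\le\epsilon/N$ for each $h$, then $\mathbb E\,Q(t)\ge Q(p)-\epsilon$ in every world.*

**Proof:** A run of $p$ contains at most $N$ histories, so $\mathbb E\,\mathrm{err}_p(t)\le\epsilon$. Now apply (1). □

### 2.2. Learning

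The learner knows the class $S$ and receives $m$ independent runs of an unknown $t\in S$. With probability $1-\delta$ it must output an efficiently computable strategy $s$ with small *loss* $Q(t)-Q(s)$. It has no other access to the world or the teacher, and the world may depend on $t$. "Polynomial" means polynomial in $n,N,K,\ell,T,1/\epsilon,1/\alpha$ and $\log(1/\delta)$.

We use two standard kinds of noise (Bshouty, Eiron, & Kushilevitz, 2002; Massart & Nédélec, 2006).

*Definition 2.4 (corruption).* Under *corruption at rate $\eta$*, an adversary inspects the sample and replaces at most $\eta m$ runs by arbitrary runs.

*Definition 2.5 (bounded noise).* Under *noise bounded by $\nu$*, an adversary inspects the sample and assigns to each step a probability of at most $\nu$. Independently, with these probabilities, the recorded actions are replaced by actions of the adversary's choice. The measurements are not changed.

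Each of our classes is specified by a public *seed* of polynomial length. The seed is a random polynomial of degree less than $w$ over a binary field, and so defines a function with $w$-wise independent uniform values. All but a $2^{-d}$ fraction of the seeds work simultaneously for all programs, worlds and adversaries. The adversary knows the seed and is computationally unbounded.

## 3. Learning without noise

We begin with a simple class that shows how absence carries information. In this section $B$ is the least power of two with $B\ge \ell N/\epsilon$, and $M=3B$. The seed defines a $dM^2$-wise independent function $F(v,h)\in\{1,\dots,B\}$, where $v$ is a nonempty string of at most $\ell$ bits. For a program $p$ and $r\in\{1,\dots,B\}$, let
$$t_{p,r}(h)=\begin{cases}-1&\text{if }F(v,h)=r\text{ for some nonempty prefix }v\text{ of }p,\\ p(h)&\text{otherwise.}\end{cases}$$
For fixed $p$ and $h$, at most $\ell$ values of $r$ lead to the first case. By Lemma 2.3 the class is $\epsilon$-universal.

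**Lemma 3.1.** *For all but a $2^{-d}$ fraction of the seeds the following holds. Given any set $A$ of $M$ histories, one can compute in polynomial time a list containing every $(p,r)$ such that $t_{p,r}(h)\ne-1$ for all $h\in A$.*

**Proof:** Fix $A$ and $r$. Call a nonempty string *alive* if $F(v,h)\ne r$ for all its nonempty prefixes $v$ and all $h\in A$. The programs sought are alive. The alive strings form a subtree of the binary tree, so depth-first search finds them in time polynomial in their number.

Put $L=dM$. If at least $L$ strings are alive, then some subtree consists of the root and exactly $L$ alive strings. There are at most $4^{L+1}$ subtrees of that size. Each is alive with probability $(1-1/B)^{LM}\le e^{-3L}\le16^{-L}$. Summing over $A$, $r$ and the subtree gives
$$2^{dM}B\,4^{L+1}16^{-L}=4B\,2^{-dM}\le 2^{-d}.$$
For every other seed the search is short for all $A$ and $r$. □

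**Theorem 3.2.** *For these seeds, the class can be learned with loss $\alpha$ in polynomial time from*
$$m=O\!\left(\frac1\alpha\Big(\frac{\ell N}{\epsilon}+\log\frac1\delta\Big)\right)$$
*noise-free runs.*

**Proof:** Suppose the sample has $M$ distinct histories with an action other than $-1$. Apply Lemma 3.1 and output a listed strategy consistent with the sample; the teacher is one. The probability that any member of the class with $\mathrm{err}_t>\alpha$ is consistent is at most $2^\ell Be^{-\alpha m}\le\delta/2$.

Otherwise output the table of these histories and their actions, with default action $-1$. As runs are added, the error of this table never increases. While it exceeds $\alpha$, each run adds an entry with probability greater than $\alpha$. So the probability of ending with error above $\alpha$ and fewer than $M$ entries is at most $\Pr[\mathrm{Bin}(m,\alpha)<M]\le\delta/2$. In both cases (1) bounds the loss. □

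This decoder is fragile, since one wrong example can cut off the teacher's branch of the tree. The general method of Kearns and Li (1993) would let it tolerate a corruption rate of order $(\log m)/m$, which vanishes as the program grows. Removing this dependence requires a different language.

## 4. Representation of strategies

### 4.1. Tools and parameters

Fix a constant $\gamma$ such that $1/\gamma\ge16$ is an integer. We use three published results. Norms and expectations on the cube refer to the uniform distribution.

**Fact A** (Guruswami & Sudan, 1999). *Given a finite field $\mathbb F$ and a set $U\subseteq\mathbb F^2$, one can list, in time polynomial in $|\mathbb F|$ and $\ell$, all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell|U|}$ points of $U$.*

**Fact B** (Diakonikolas et al., 2010). *There is $k=O(\gamma^{-2}\log^2(1/\gamma))$ such that, for every odd $R$, there are multilinear polynomials $q^-,q^+$ of degree at most $k$ with $q^-\le\mathrm{Maj}\le q^+$ on $\{\pm1\}^R$ and $\mathbb E|q^\pm-\mathrm{Maj}|\le\gamma$.*

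**Fact C** (O'Donnell, 2014, Theorems 9.21 and 9.22). *A polynomial $q$ of degree at most $k$ on the cube satisfies $\|q\|_2\le e^k\|q\|_1$, and $\|q\|_a\le(a-1)^{k/2}\|q\|_2$ for $a\ge2$.*

Take $k$ even, and assume $\epsilon/N\le\gamma/16$. Put $\lambda_0=2\epsilon/N$ if $K=2$, and $\lambda_0=\epsilon/N$ otherwise. Define
$$\Lambda=6(2dk)^{k/2},\qquad \rho=\frac{\gamma}{6k\,3^k\Lambda},\qquad \beta=(1-8\gamma)\frac{\lambda_0}{2}.$$
From now on $B$ is the least power of two for which the largest odd integer $R\le\lambda_0B$ satisfies
$$R>\max\left\{\frac{64\ell}{\rho^6},\ \frac{80\,\ell d}{\gamma^4\lambda_0}\right\}.\tag{2}$$
Finally, let
$$\lambda=R/B,\qquad M=8B^2(RB)^{2k},\qquad \tau=8M/B^2 .$$
Then $(1-\gamma)\lambda_0\le\lambda\le\lambda_0\le\gamma/8$. Since $\gamma$ is constant, $R$, $B$ and $M$ are polynomial. It is important that $\Lambda$ does not depend on $R$ or $B$.

### 4.2. The language

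Let $\mathbb F$ be the field with $B$ elements, and fix $I\subseteq\mathbb F$ of size $R$. The elements of $Z=I\times\mathbb F$ are called *cells*. The seed assigns to each history $h$

- an *address* $\xi_a(h)\in\mathbb F$ for every $a\in I$, and
- a *ballot* $\phi_z(h)\in\{\pm1\}$ for every $z\in Z$.

Over the choice of the seed, all these values are independent and uniform for any $M$ distinct histories.

A *key* for the program $p$ is a polynomial $\kappa(a)=r+\sum_{j=1}^{\ell}p_ja^j$ with $r\in\mathbb F$. Its graph is $\Gamma_\kappa=\{(a,\kappa(a)):a\in I\}$. The key *marks* $h$ if $\xi_a(h)=\kappa(a)$ for some $a\in I$. Its *vote* on $h$ is
$$c_\kappa(h)=\mathrm{Maj}\big(\phi_z(h):z\in\Gamma_\kappa\big).$$
The class $S$ consists of the priority lists in Table 1, for all keys $\kappa$ and signs $\sigma\in\{\pm1\}$. Thus $|S|\le2^{\ell+1}B$.

*Table 1.* The strategy $t_{\kappa,\sigma}$.

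| Condition | Action |
|---|---|
| $\xi_a(h)=\kappa(a)$ (one rule for each $a\in I$) | $\sigma\,c_\kappa(h)$ |
| True | $p(h)$ |

**Lemma 4.1.** *For every seed, if $r$ and $\sigma$ are uniform then $\mathbb E\,Q(t_{\kappa,\sigma})\ge Q(p)-\epsilon$ in every world. In particular, $S$ is $\epsilon$-universal.*

**Proof:** For fixed $h$ and $a$, exactly one value of $r$ gives $\xi_a(h)=\kappa(a)$. So $h$ is marked with probability at most $\lambda_0$. When $K=2$, the random sign makes the action on a marked history equal to $p(h)$ half the time. In both cases Lemma 2.3 applies. □

### 4.3. Good seeds

For a set $A$ of $M$ histories and a cell $z=(a,b)$, let $A_z=\{h\in A:\xi_a(h)=b\}$. The following procedure makes these sets nearly disjoint.

*Definition 4.2 (thinning).* Start with $A'_z=A_z$ for all $z$. While there are cells $z\neq z'$ with $|A'_z\cap A'_{z'}|\ge\tau$, choose $\tau$ common histories by a fixed rule and delete them from these two sets only. At the end, a cell is *thin* if $|A'_z|<(1-\gamma)M/B$, and *full* otherwise.

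For a set $C$ of histories, a function $\psi:C\to[-1,1]$ and $1\le j\le k$, define the *moment array*
$$\Phi_{C,\psi,j}(z_1,\dots,z_j)=\frac1{|C|}\sum_{h\in C}\psi(h)\,\phi_{z_1}(h)\cdots\phi_{z_j}(h)$$
when the cells $z_i$ are distinct, and let it be $0$ otherwise. Vectors and arrays carry the Euclidean norm of their entries.

*Definition 4.3 (good seed).* A seed is *good* if the following hold.

- (G1) For every set $A$ of $M$ histories, fewer than $32dB/\gamma^2$ cells have $|A_z|<(1-\gamma/2)M/B$.
- (G2) For every such $A$, thinning makes fewer than $4dM$ deletions in total.
- (G3) For every $C$ with $|C|\ge M/(2B)$, every $\psi$ and every $1\le j\le k$, we have $\|\Phi_{C,\psi,j}\|\le\Lambda$.

**Lemma 4.4.** *All but a $2^{-d}$ fraction of the seeds are good.*

The reason is that an adversary has only $d$ bits of freedom in choosing a history, while each history has far more than $d$ addresses and ballots. The proof is in the Appendix. We now fix a good seed.

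## 5. Learning from noisy runs

### 5.1. Decoding the vote

Let $e_\kappa\in\mathbb R^Z$ be the unit vector that equals $1/\sqrt R$ on $\Gamma_\kappa$ and $0$ elsewhere.

**Lemma 5.1.** *Given a nonzero rational vector $v\in\mathbb R^Z$, one can compute in polynomial time a list containing every key with $|\langle v,e_\kappa\rangle|\ge\rho\|v\|$.*

**Proof:** Let $U=\{z:v_z^2\ge\rho^2\|v\|^2/(4R)\}$, so that $|U|\le4R/\rho^2$. Cells outside $U$ contribute at most $\rho\|v\|/2$ in absolute value to $\langle v,e_\kappa\rangle$. By the Cauchy–Schwarz inequality, cells in $U$ contribute at most $\|v\|\sqrt{|U\cap\Gamma_\kappa|/R}$. A key of the required kind therefore has $|U\cap\Gamma_\kappa|\ge\rho^2R/4$. By (2) this exceeds $\sqrt{\ell|U|}$, and Fact A applies. □

The votes $(c_\kappa(h))_h$ form a binary codeword of length $2^d$. The next theorem says that this code can be list decoded from every large set of coordinates, with error rate up to $1/2-2\gamma$. Both the coordinates and the errors may depend on the key.

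**Theorem 5.2.** *Given a set $C$ of at least $M/(2B)$ histories and a function $y:C\to\{-1,0,1\}$, one can compute, in time polynomial in $|C|$ and the parameters, a list containing every key with*
$$\Big|\frac1{|C|}\sum_{h\in C}y(h)\,c_\kappa(h)\Big|\ge4\gamma .$$

**Proof:** A *fiber* of an array is a vector in $\mathbb R^Z$ obtained by fixing all its arguments except the last. The algorithm computes $\Phi_{C,\psi,j}$ for $\psi\in\{1,y\}$ and $1\le j\le k$, and applies Lemma 5.1 to every nonzero fiber. There are at most $2k|Z|^{k-1}$ fibers.

Let $\kappa$ satisfy the hypothesis. We first show that one of these arrays is correlated with $\kappa$. Averaging the polynomials of Fact B over permutations of their variables preserves their properties. So we may write
$$q^\pm=\sum_{j=0}^kb^\pm_jE_j,$$
where $E_j$ is the $j$th elementary symmetric polynomial in $R$ variables. Since $\mathbb E\,\mathrm{Maj}=0$, we have $|b_0^\pm|\le\gamma$. Since $\|q^\pm\|_1\le2$, Fact C gives $\|q^\pm\|_2\le2\cdot3^k$. Parseval's identity then gives, for $j\ge1$,
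$$|b_j^\pm|\le2\cdot3^k\binom Rj^{-1/2}\le2\cdot3^k(j/R)^{j/2}.$$

Evaluate these polynomials at the ballots $(\phi_z(h))_{z\in\Gamma_\kappa}$, and write $\operatorname{avg}$ for the average over $h\in C$. By the definition of the moment array,
$$\langle\Phi_{C,\psi,j},e_\kappa^{\otimes j}\rangle=j!\,R^{-j/2}\operatorname{avg}(\psi E_j).$$
Let $\mu$ be the largest absolute value of this quantity over $\psi\in\{1,y\}$ and $1\le j\le k$. Because $j!\ge j^{j/2}$, every term $b_j^\pm\operatorname{avg}(\psi E_j)$ with $j\ge1$ has absolute value at most $2\cdot3^k\mu$. Using $|y|\le1$ and $0\le\mathrm{Maj}-q^-\le q^+-q^-$, we obtain
$$4\gamma\le|\operatorname{avg}(y\,c_\kappa)|\le|\operatorname{avg}(y\,q^-)|+\operatorname{avg}(q^+-q^-)\le3\gamma+6k\,3^k\mu .$$
Hence $\mu\ge\rho\Lambda$.

Now let $\Phi$ be an array, of order $j$, at which $\mu$ is attained. Since $e_\kappa^{\otimes(j-1)}$ is a unit vector, the Cauchy–Schwarz inequality and (G3) give
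$$\sum_v\langle v,e_\kappa\rangle^2\ \ge\ \mu^2\ \ge\ \rho^2\Lambda^2\ \ge\ \rho^2\sum_v\|v\|^2,$$
where $v$ ranges over the fibers of $\Phi$. Some nonzero fiber therefore satisfies the condition of Lemma 5.1, and $\kappa$ is listed. □

### 5.2. Decoding a sample

The learner does not know which histories are marked. However, if $z\in\Gamma_\kappa$ then every history in $A_z$ is marked, and the learner can try all the cells. This leads to the algorithm in Table 2.

*Table 2.* The algorithm *Decode*. Its input is a set $A$ of $M$ histories with a recorded action $y(h)$ for each.

| Step | Operation |
|---|---|
| 1 | Thin the sets $A_z$. |
| 2 | Apply Fact A to the set of thin cells. |
| 3 | Apply Theorem 5.2 to $A'_z$ for every full cell $z$, reading actions other than $\pm1$ as $0$. |
| 4 | List $t_{\kappa,+1}$ and $t_{\kappa,-1}$ for every key $\kappa$ found. |

Call $h\in A$ an *error* for $t_{\kappa,\sigma}$ if $\kappa$ marks $h$ and $y(h)\ne\sigma c_\kappa(h)$.

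**Theorem 5.3.** *Decode runs in polynomial time. It lists $t_{\kappa,\sigma}$ in each of the following cases.*

1. *At least $\gamma R$ cells of $\Gamma_\kappa$ are thin.*
2. *For some full cell $z\in\Gamma_\kappa$, at most a $1/2-2\gamma$ fraction of $A'_z$ are errors.*
3. *There are at most $\beta M$ errors in $A$.*

**Proof:** Every step takes polynomial time. A thin cell either is counted in (G1) or has lost more than $\gamma M/(2B)$ histories. By (G2), fewer than $8dB/\gamma$ cells lose that many. So there are at most $40dB/\gamma^2$ thin cells. By (2) and $\lambda\ge\lambda_0/2$,
$$(\gamma R)^2>\ell\cdot40dB/\gamma^2 .$$
Thus in case 1 the key is found in step 2.

In case 2, the average of $y\cdot\sigma c_\kappa$ over $A'_z$ is at least $4\gamma$, and $|A'_z|\ge M/(2B)$. The key is found in step 3.

Finally, suppose that neither case 1 nor case 2 holds. Then more than $(1-\gamma)R$ cells of $\Gamma_\kappa$ are full, and each of their sets $A'_z$ contains more than $(1/2-2\gamma)(1-\gamma)M/B$ errors. After thinning, any two of these sets share fewer than $\tau$ histories. By inclusion and exclusion, the number of distinct errors exceeds
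$$(1-\gamma)^2\Big(\frac12-2\gamma\Big)\lambda M-\frac{R^2\tau}2\ \ge\ \frac{\lambda M}{2}(1-6\gamma-8\lambda)\ \ge\ \frac{\lambda M}2(1-7\gamma)\ \ge\ \beta M .$$
So case 3 implies case 1 or case 2. □

### 5.3. Corrupted runs

Decode needs distinct histories, while a world may repeat a few histories often. Those can be memorized. Put $\theta=\alpha/(4M)$ and take $m\ge1/\theta$. The learner prepares its candidates as follows.

- A history is *frequent* if it occurs in more than $\theta m$ of the given runs. There are at most $N/\theta$ frequent histories.
- From each run containing a history that is not frequent, take the first such history and its recorded action. Let $wm$ be the number of pairs obtained.
- The table $s_0$ takes the plurality action on each frequent history. Elsewhere it takes the plurality action of the $wm$ pairs, or $-1$ if there are none.
- Let $P=\lfloor wm/M\rfloor$. If $P\ge\theta m$, sort the pairs by history, breaking ties by the index of the run. Deal the first $PM$ of them cyclically into $P$ piles, and apply Decode to each pile.

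Equal histories are consecutive in the sorted order, and there are at most $\theta m\le P$ copies of each. So every pile has $M$ distinct histories.

Let $H$ consist of $S$ and all tables with at most $N/\theta$ entries and a default action. Then $\log|H|$ is polynomial. Take $m\ge2\alpha^{-2}\ln(2|H|/\delta)$. By Hoeffding's inequality, with probability $1-\delta/2$ every $s\in H$ satisfies
$$\mathrm{err}_t(s)\le\widehat{\mathrm{err}}(s)+\alpha/2,\tag{3}$$
where $\widehat{\mathrm{err}}(s)$ is the fraction of the original, noise-free runs with which $s$ is inconsistent.

**Theorem 5.4.** *Under corruption at an unknown rate $\eta$, the class $S$ is learnable in polynomial time with loss at most $\eta/\beta+3\eta+\alpha$. If $N=1$ and $K=2$, the loss is at most $\eta/(2\beta)+3\eta+\alpha$.*

**Proof:** Among $s_0$ and the decoded strategies, output one that is inconsistent with the fewest given runs. We claim that some candidate is inconsistent with at most an $\eta/\beta+2\eta+\alpha/2$ fraction of them.

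Suppose first that $P\ge\theta m$ and $\eta m\le\beta PM$. Each run supplies at most one pair, so some pile has at most $\beta M$ pairs from replaced runs. By Theorem 5.3 the teacher is a candidate, and it is inconsistent with at most $\eta m$ runs.

Otherwise $PM\le M\theta m+\eta m/\beta$. Since $wm<(P+1)M$ and $\theta m\ge1$,
$$w\le2M\theta+\eta/\beta=\alpha/2+\eta/\beta .$$
We count the runs inconsistent with $s_0$. At most $wm$ contain a history that is not frequent, and at most $\eta m$ were replaced. For each of the others, consider the first history at which $s_0$ and $t$ differ. No history obtained in this way is a proper prefix of another, so each given run contains at most one of them. At such a history the plurality action is wrong, so at least as many replaced runs as original runs pass through it. Hence there are at most $\eta m$ of these other runs. The total is at most $(w+2\eta)m$, which proves the claim.

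Restoring the replaced runs adds at most $\eta$ to the inconsistent fraction. The first bound now follows from (3) and (1). If $N=1$ and $K=2$, the default action of $s_0$ agrees with at least half of the $wm$ runs, so $w$ may be replaced by $w/2$ in the count. □

For two actions $\beta=(1-8\gamma)\epsilon/N$, and for more actions $\beta$ is half of this. Using $\gamma\le1/16$ and $\epsilon/N\le\gamma/16$, we get:

**Corollary 5.5.** *For two actions the loss is at most $(1+17\gamma)N\eta/\epsilon+\alpha$, and at most $(1/2+9\gamma)\eta/\epsilon+\alpha$ when $N=1$. For more actions it is at most $2(1+17\gamma)N\eta/\epsilon+\alpha$.*

### 5.4. Bounded noise

Under bounded noise almost every run may contain wrong actions, and these may greatly outnumber the changes made by the teacher. Nevertheless the loss can be made arbitrarily small.

**Theorem 5.6.** *Under noise bounded by $1/2-3\gamma$, the class $S$ is learnable in polynomial time with loss at most $\alpha$.*

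**Proof:** Prepare the candidates as above. If $P<\theta m$, output $s_0$. Otherwise output a decoded strategy that disagrees with the fewest recorded *actions*.

Condition on the noise-free runs and the adversary's probabilities. This fixes the frequent histories, the piles and all the sets $A'_z$, since none of them depends on the recorded actions. By (3) it suffices to show that the output has $\widehat{\mathrm{err}}\le\alpha/2$ with probability $1-\delta/2$.

Suppose $P<\theta m$. Then $w\le2M\theta=\alpha/2$. By Hoeffding's inequality, $s_0$ is correct on all frequent histories except with probability $(N/\theta)e^{-18\gamma^2\theta m}$. When it is, $\widehat{\mathrm{err}}(s_0)\le w$.

Suppose $P\ge\theta m$, and let $\kappa$ be the teacher's key. In each pile, either case 1 of Theorem 5.3 holds, or we can fix a full cell $z\in\Gamma_\kappa$. Case 2 fails for that cell with probability at most $e^{-2\gamma^2|A'_z|}\le1/2$. These events concern disjoint steps of the sample, so the teacher is a candidate except with probability $2^{-\theta m}$.

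Now consider $s\in S$ that differs from $t$ on at least $\alpha m/2$ steps of the sample. It can score as well as $t$ only if at least half of those steps were altered. The probability that this happens for some such $s$ is at most $|S|e^{-9\gamma^2\alpha m}$. A polynomial $m$ makes each of the three failure probabilities at most $\delta/4$. □

Lemma 4.1, Corollary 5.5 and Theorem 5.6 prove the Main Theorem.

### 5.5. Randomized strategies

Suppose now that a program outputs a rational probability vector over the actions, and that the last rule in Table 1 samples from it. No history occurs twice in a run, so we may draw the program's action for every history in advance. Lemma 4.1 applies to each such draw, and the resulting class is $\epsilon$-universal for randomized programs.

**Corollary 5.7.** *This class is learnable in polynomial time with loss $\alpha$ from noise-free runs.*

**Proof:** If the sample has $M$ distinct histories, apply Decode to one occurrence of each. The teacher is deterministic on marked histories, so it has no errors and is listed. Output the listed strategy that gives the recorded actions the greatest likelihood. If there are fewer than $M$ distinct histories, output the table of empirical action frequencies, which maximizes the likelihood over all strategies.

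In both cases the output has likelihood at least that of $t$. It belongs to a fixed class whose cardinality has logarithm $O(\ell+M(d+K\log(m+1)))$. Let $\mathcal P_s$ be the distribution of runs of $s$. The world's factors cancel in a likelihood ratio. So if $\mathcal P_s$ and $\mathcal P_t$ have total variation distance greater than $\alpha$, Markov's inequality for the square root of that ratio gives
$$\Pr[s\text{ is at least as likely as }t]\le\Big(\sum_\omega\sqrt{\mathcal P_s(\omega)\mathcal P_t(\omega)}\Big)^m\le(1-\alpha^2)^{m/2}.$$
A union bound with polynomial $m$ completes the proof. □

## 6. Limits of universal languages

We now show that the corruption bound and the sample size obtained above cannot be substantially improved by choosing another language. In this section there are two actions, $\epsilon\le1/10$, and all parameters are polynomially related to $n$. The class $S$ is any $\epsilon$-universal class of deterministic strategies. Learners and their outputs are circuits of polynomial size, so they may depend on a seed.

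Measurements consist of $x\in\{0,1\}^n$ and a goal bit. Let $f:\{0,1\}^n\to\{\pm1\}$ be such that "apply $f$ to the latest $x$" is a program. A *random prefix* is a sequence $u=(x^0,\dots,x^{j-1})$ of uniform strings, with $j$ uniform in $\{0,\dots,N-1\}$. A strategy $t$ *follows $f$ along $u$* if its action at each $x^i$ is $f(x^i)$. Let $b(u)=\Pr_x[t(u,x)\ne f(x)]$.

**Lemma 6.1.** *There is $t\in S$ such that, with probability at least $\epsilon$ over a random prefix $u$, the strategy $t$ follows $f$ along $u$ and*
$$b(u)\le\frac{\epsilon}{N(1-2\epsilon)}\le\frac{2\epsilon}N.$$

**Proof:** Consider the world that shows $N$ uniform strings and grants success if every action equals $f$ of the current string. Some program always succeeds, so some $t\in S$ fails with probability at most $\epsilon$. This $t$ follows $f$ along $u$ with probability at least $1-\epsilon$. Summing over the position of its first mistake gives
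$$\mathbb E\big[\mathbf 1\{t\text{ follows }f\text{ along }u\}\,b(u)\big]\le\epsilon/N .$$
By Markov's inequality, the probability that $t$ follows $f$ but $b(u)$ exceeds the stated bound is at most $1-2\epsilon$. □

Call such a prefix *typical*, and let $X_u=\{x:t(u,x)=f(x)\}$. Define a world $W(u,w)$ as follows. With probability $1-w$ the goal holds at the start. Otherwise the world shows $u$, whatever the actions, and then a uniform $x\in X_u$. The run succeeds if the next action is $f(x)$, and is lost for good otherwise. In this world $Q(t)=1$.

An *imitation run* is generated in the same way, except that $x$ is uniform in $\{0,1\}^n$ and all actions are given by $f$. A random prefix and its imitation runs can be produced from uniform examples of $f$, without knowledge of $t$.

**Theorem 6.2.** *Assume that one-way functions secure against polynomial size circuits exist, and let $\ell$ and $T$ be sufficiently large polynomials. For corruption rates $\eta\le\epsilon/N$, no efficient learner for $S$ guarantees loss at most $(1/2-4\epsilon)N\eta/\epsilon$ with probability $1-\epsilon/2$.*

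**Proof:** Let $f$ be pseudorandom (Goldreich et al., 1986; Håstad et al., 1999), and put $w=(1-3\epsilon)N\eta/\epsilon$. Choose a random prefix $u$, give the learner imitation runs, and use its output on $(u,x)$ to predict $f(x)$.

Suppose $u$ is typical. An adversary can turn runs of $t$ in $W(u,w)$ into imitation runs. It replaces each nonempty run, with probability $b(u)$, by an imitation run with $x$ uniform outside $X_u$. The expected number of replacements is at most $wb(u)m\le(1-\epsilon)\eta m$. By Markov's inequality the budget $\eta m$ suffices with probability at least $\epsilon$; let the adversary do nothing when it does not. The learner therefore meets its guarantee on imitation runs with probability at least $\epsilon/2$.

When it does, its error on $X_u$ is at most $(1/2-4\epsilon)/(1-3\epsilon)\le1/2-5\epsilon/2$. Its accuracy on a uniform string is then at least
$$(1-2\epsilon)(1/2+5\epsilon/2)\ge1/2+\epsilon .$$
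We obtain such a predictor with probability at least $\epsilon^2/2$. Testing it on fresh examples distinguishes $f$ from a random function, a contradiction. □

**Theorem 6.3.** *Suppose that an efficient learner for $S$ attains loss $\alpha\le1/8$ with probability $1/2$ from $m$ noise-free runs. Then every such $f$ can be efficiently learned from uniform examples, to error $1/3$, with probability at least $(\epsilon/2)\,e^{-32\alpha\epsilon m/N}$.*

**Proof:** Use the same reduction with $w=8\alpha$. Let $u$ be typical and write $b=b(u)$. No imitation run has its final string outside $X_u$ with probability $(1-wb)^m\ge e^{-32\alpha\epsilon m/N}$. Given this event, the runs are independent runs of $t$ in $W(u,w')$, where
$$w'=\frac{w(1-b)}{1-wb}\ge w(1-b).$$
With probability $1/2$ the learner then has error at most $\alpha/w'$ on $X_u$. Its error on a uniform string is at most $b+\alpha/w\le1/3$. □

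Suppose that some family of functions with programs of length $\ell$ cannot be efficiently learned to error $1/3$ with probability $2^{-c\ell}$, for a constant $c>0$. This is an exponential security assumption. Theorem 6.3 then gives $m=\Omega(\ell N/(\alpha\epsilon))$, matching Theorem 3.2. Khardon's Occam theorem needs only $O(\ell/\alpha)$ runs when computation is free. Under this assumption, then, the price of efficiency is a factor of $\Theta(N/\epsilon)$ in the number of runs.

## 7. Practical considerations

The exponent in the running time of Section 5 is $O(k^2)$, so that construction is not practical. The class of Section 3 is much cheaper but less robust. In both, the teacher must retain its history and evaluate a function with a long seed. We do not know how to certify that a seed is good.

The learner works by decoding a teacher that has adopted the language. It gives no method for learning from an arbitrary efficient teacher, which remains cryptographically hard.

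## 8. Related work

### 8.1. Learning to act

The model, inequality (1) and the proposal of a common learnable language are due to Khardon (1999). His NP-completeness theorem concerns fitting a hierarchical strategy to unannotated runs. Our results show that a small change to the teacher makes annotation unnecessary, whatever the hierarchy.

Foster, Block, and Misra (2024) extend the statistical theory to randomized teachers, and Corollary 5.7 uses the standard likelihood argument that they employ. Sriraman et al. (2026) study the sample complexity of imitating noisy teachers. Our concern is computation, for classes that approximate every efficient strategy.

### 8.2. Expressive learnable classes

The closest results in aim are those of Rivest and Sloan (1994), Malach (2024) and Joshi et al. (2025). They obtain efficient learning of arbitrary computations from examples that include intermediate results. Their representations are exact. Ours is approximate, but it adds nothing to the examples and tolerates adversarial noise.

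Patel (2026) and Barzilai (2026) give classes that are learnable under every distribution although they have no linear representation of polynomial dimension.

### 8.3. Codes in learning

Placing encoded information in a concept class is an established technique for separating time from sample size (Decatur, Goldreich, & Ron, 1999; Servedio, 2000; Blanc et al., 2025). There the concepts are built for the separation, and need not approximate a prescribed function. The conditioning on a fortunate sample in Theorem 6.3 is similar to an argument of Blanc et al.

A teacher who chooses the examples can use them to encode the target (Goldman & Mathias, 1996), and steganography likewise carries messages in the choice of samples (Hopper, Langford, & von Ahn, 2002). In our setting the adversary chooses the situations, and the teacher only acts in them.

### 8.4. Techniques

Section 3 is a form of sequential decoding of a random tree code (Wozencraft, 1957). Recovering a message from a biased distribution is the theme of extractor codes (Ta-Shma & Zuckerman, 2004). The combination of sandwiching polynomials with empirical moments appears in testable learning (Gollakota, Klivans, & Kothari, 2023). A testable learner rejects a sample whose moments are abnormal, whereas Theorem 5.2 recovers the key from the abnormality.

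Property (G3) is a version of the level-$k$ inequalities (O'Donnell, 2014). Thinning was suggested by the decomposition of a source into parts that are dense outside a few fixed coordinates (Göös et al., 2016).

## 9. Conclusions

We have shown that a single language can approximate every efficient strategy and still be learnable from unannotated runs in every world. It tolerates bounded noise at any constant rate below $1/2$. Assuming one-way functions, its tolerance to arbitrary corruption is optimal up to a constant factor, and asymptotically optimal for one step and two actions.

Three questions remain. Can the running time be made polynomial in $1/\gamma$? Can a good seed be constructed explicitly? And for runs of more than one step, is the best constant in the corruption bound $1$, $1/2$, or something between?

## Appendix

### A. Proof of Lemma 4.4

There are at most $2^{dM}$ sets $A$ of $M$ histories. For each of them, all addresses and ballots are independent and uniform.

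*Property (G1).* Put $L=32dB/\gamma^2$, and fix $A$ and a set $U$ of $L$ cells. Then
$$\sum_{z\in U}|A_z|=\sum_{h\in A}\sum_{a\in I}\mathbf 1\{(a,\xi_a(h))\in U\}$$
is a sum of independent indicators with mean $LM/B$. By Chernoff's bound, it falls below $(1-\gamma/2)LM/B$ with probability at most $\exp(-\gamma^2LM/(8B))$.

Our parameters satisfy $M/B\ge16\gamma^{-2}\ln|Z|$, so there are at most $|Z|^L\le\exp(\gamma^2LM/(16B))$ choices of $U$. Thus (G1) fails with probability at most
$$2^{dM}\exp\!\big(-\gamma^2LM/(16B)\big)=2^{dM}e^{-2dM}\le2^{-dM}.$$

*Property (G2).* Each round of thinning makes $2\tau$ deletions. If (G2) fails, there are at least $L=2dM/\tau=dB^2/4$ rounds for some $A$. Describe each of the first $L$ rounds by its two cells and its $\tau$ histories. For fixed $A$ there are at most $\big(|Z|^2\binom M\tau\big)^L$ descriptions.

Deleting $h$ from the cell $(a,b)$ requires $\xi_a(h)=b$. A pair $(h,a)$ is involved in at most one deletion, because $h$ belongs to just one cell with first coordinate $a$. A feasible description therefore prescribes $2\tau L$ different addresses, and holds with probability at most $B^{-2\tau L}$. Since $\tau\ge4\log_2|Z|$,
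$$|Z|^2\binom M\tau B^{-2\tau}\le2^{\tau/2}\Big(\frac{eM}{\tau B^2}\Big)^\tau=\Big(\frac{\sqrt2\,e}{8}\Big)^\tau\le2^{-\tau}.$$
So (G2) fails with probability at most $2^{dM}2^{-\tau L}=2^{-dM}$.

*Property (G3).* Let $J\le|Z|^k$ be the number of nonempty sets of at most $k$ cells. Let $\chi(h)\in\{\pm1\}^J$ list the products of the ballots of $h$ over these sets. For a unit vector $v\in\mathbb R^J$, the quantity $\langle v,\chi(h)\rangle$ is a polynomial of degree at most $k$ in uniform signs, with second moment $1$. Put $\Delta=2(2d)^{k/2}$. Fact C with $a=2d$ and Markov's inequality give
$$\Pr\big[|\langle v,\chi(h)\rangle|>\Delta\big]\le2^{-2d}.$$

Call $h$ *exceptional* for $v$ if this event occurs. Since $4J\le M$, the probability that at least $4J$ histories are exceptional for $v$ is at most $2^{4dJ}2^{-8dJ}$. Take a $1/2$-net of the unit sphere with at most $5^J$ points. Except with probability $5^J2^{-4dJ}\le2^{-dJ}$, every net point has fewer than $4J$ exceptional histories in the whole domain.

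Assume this holds, and let $|C|\ge M/(2B)\ge4J^{3/2}$. Since $|\langle v,\chi(h)\rangle|\le\sqrt J$ always, every net point $v$ satisfies
$$\frac1{|C|}\sum_{h\in C}|\langle v,\chi(h)\rangle|\le\Delta+1 .$$
The norm of a vector is at most twice its largest inner product with a net point. Hence, for every $\psi:C\to[-1,1]$,
$$\Big\|\frac1{|C|}\sum_{h\in C}\psi(h)\chi(h)\Big\|\le2(\Delta+1)\le6(2d)^{k/2}.$$
The nonzero entries of $\Phi_{C,\psi,j}$ are coordinates of this vector, each repeated $j!\le k^k$ times. Therefore $\|\Phi_{C,\psi,j}\|\le6(2dk)^{k/2}=\Lambda$.

The total failure probability is at most $2\cdot2^{-dM}+2^{-dJ}\le2^{-d}$. □
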